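# On the boundedness of self-triggered sampling of exponentially stabilizable Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Tiberi and Johansson on robust self-triggered sampling. It uses Gronwall's inequality twice and a geometric series, and no Lyapunov function. For Lipschitz systems, their sampler gives an ultimate bound and a minimum inter-sampling time, whatever its positive parameters, as long as the state stays in a region of uniform exponential stability. Under their confinement hypothesis, their tuning rule keeps the state in that region, provided that the Lipschitz constant in the rule is at least 2 and at least the state Lipschitz constant of the plant. This proviso is absent from the original statement, and we show that the local statement is false without it. It is not needed when the hypotheses hold globally.

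***Index terms*** — Self-triggered control, Sampled-data systems, Nonlinear systems, Ultimate boundedness.

## 1 Introduction

Event-based controllers update the input when a measured error reaches a threshold [2], [3], while self-triggered controllers compute the next update time from the last sample [4], [5]. The latter depend on a model, which has prompted designs for uncertain plants [1], [6], [7]. The main theorem of Tiberi and Johansson [1, Theorem 5.1] states that a logarithmic sampling formula with four parameters makes an exponentially stabilizable Lipschitz system uniformly ultimately bounded, with a positive minimum inter-sampling time.

The proof in [1], the only one we know of, starts from an estimate of the sampling error. It then invokes a converse Lyapunov theorem for uncertain systems, treats a special sampler, and passes to the general one. The textbook treatment of bounded perturbations also goes through a converse theorem [8, Theorem 4.14, Lemma 4.6].

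In this note we work with trajectories only. The inter-sampling time is of order at most $1/(1+\|x_k\|)$ and the speed is of order at most $1+\|x_k\|$, so the sampling error is bounded by a constant. Over a window in which the continuous loop halves the norm of the state, the sampled loop therefore halves it up to a constant. Neither step uses the tuning rule of [1].

The theorem of [1] can be read in two ways, and we treat both.

- The state may be understood to remain where the hypotheses hold, as is automatic when they are global. We then prove the theorem with no added assumption and without the tuning rule.
- Remaining in that region may be part of the conclusion. The printed statement is then false, as Section 4 shows. We prove it, with the printed rule, under one added condition on the Lipschitz constant used in the rule. The condition excludes no plant or controller.

We do not consider the extensions in [1, Theorems 5.2 and 5.3].

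The tools are known. Gronwall estimates between samples are standard [3], [4]. Decrease over a window replaces a negative derivative in [9] and [10], and the same kind of window occurs inside the proof of the converse theorem in [8]. Closest to our second step are [11] and [12], which transfer stability between models by comparing solutions over a fixed horizon, for sufficiently fast sampling. Here no smallness is needed, because the additive constant is not required to be small.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_a$ for the closed ball of radius $a$ about the origin, and $x_k:=x(t_k)$. Signals are measurable and solutions are locally absolutely continuous.

A system is *uniformly ultimately bounded* (UUB) if there are $a,b,T>0$, independent of $t_0$ and of the uncertain signals, such that solutions starting in $\mathcal B_a$ exist for all $t\ge t_0$ and lie in $\mathcal B_b$ for $t\ge t_0+T$. It is *globally* UUB (GUUB) if one $b$ serves for every $a$, with $T$ depending on $a$.

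We use Gronwall's inequality in the following form. If $z(s)=0$ and $\|\dot z\|\le c\|z\|+p$ almost everywhere, with constants $c>0$ and $p\ge0$, then

$$\|z(t)\|\le p\,\frac{e^{c(t-s)}-1}{c},\qquad t\ge s. \tag{1}$$

Indeed, $y(t):=\int_s^t(c\|z\|+p)$ satisfies $\|z\|\le y$, $y(s)=0$ and $\dot y\le cy+p$.

## 3 System architecture

Let $\mathcal D\subseteq\mathbb R^n$ be an open set containing the origin. The continuous loop on $\mathcal D$ is

$$\dot\xi=f(\eta,\xi,\kappa(\xi),w), \tag{2}$$

where $f$ is continuous and $\kappa$ is the feedback. The parameter $\eta$ ranges either over all constants or over all signals with values in a compact set $\mathcal D_\eta$. The disturbance $w$ takes values in a set $\mathcal D_w$ with $0\in\mathcal D_w\subseteq\mathcal B_{\bar w}$.

Given positive constants $\nu_0,\dots,\nu_3$, the sampled loop is

$$\dot x=f(\eta,x,\kappa(x_k),w),\qquad t\in[t_k,t_{k+1}), \tag{3}$$

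$$t_{k+1}=t_k+h(\|x_k\|),\qquad h(r):=\frac1{\nu_1}\ln\Big(1+\frac{\nu_0}{\nu_2r+\nu_3}\Big). \tag{4}$$

The function $h$ is positive and strictly decreasing. The hypotheses of [1] are the following.

**Assumption 3.1 (Lipschitz continuity).** There are $\ell,L,L_w>0$ such that, for all admissible arguments,

$$\|f(\eta,x,\kappa(y),w)-f(\eta,x',\kappa(y'),w')\|\le \ell\|x-x'\|+L\|y-y'\|+L_w\|w-w'\|.$$

As in [1], $L$ may be taken as the product of Lipschitz constants of $\kappa$ and of $f$ in the input. We set $K:=\ell+L$.

**Assumption 3.2 (exponential stability).** There are a set $\mathcal R_a$ with $\mathcal B_a\subseteq\mathcal R_a\subseteq\mathcal D$, where $a>0$, and constants $M\ge1$, $\lambda>0$ with the following property. Every solution of (2) with $w=0$ and $\xi(s)\in\mathcal R_a$ exists for all $t\ge s$ and satisfies $\|\xi(t)\|\le Me^{-\lambda(t-s)}\|\xi(s)\|$.

In [1], $\mathcal R_a$ is called the region of attraction, and the proof uses exponential stability throughout it. Remark 5.2 discusses the case of a region on which the decay is not uniform.

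**Assumption 3.3 (confinement).** For some $\delta>0$, all solutions of

$$\dot\psi=f(\eta,\psi,\kappa(\psi),w)+Lg(t),\qquad \|g(t)\|\le\delta, \tag{5}$$

that start in $\mathcal B_a$ exist and stay in $\mathcal R_a$ for all later times.

**Assumption 3.4 (tuning rule).** There are $M_1\ge1$ and $M_2>0$ such that solutions of (2) with $\xi(s)\in\mathcal B_a$ satisfy $\|\xi(t)\|\le M_1\|\xi(s)\|+M_2\bar w$ for all $t\ge s$, and

$$(M_1r+M_2\bar w)\,L\left[\Big(1+\frac{\nu_0}{\nu_2r+\nu_3}\Big)^{L/\nu_1}-1\right]\le\delta\qquad\text{for all } r\ge0. \tag{6}$$

The square bracket in (6) equals $e^{Lh(r)}-1$.

## 4 Motivating example

The rule (6) does not involve $\ell$, so it cannot detect a fast plant. Identify $\mathbb R^2$ with $\mathcal D=\mathbb C$ and consider

$$\dot x=i\omega x+u,\qquad \kappa(x)=7ix-\frac{x}{\max\{1,|x|\}},\qquad \omega=1024. \tag{7}$$

The disturbance does not enter, and we take $\bar w=1$. Projection onto the unit disc is 1-Lipschitz, so Assumption 3.1 holds with $\ell=1024$ and $L=8$.

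The continuous loop satisfies $\frac{d}{dt}|\xi|=-\min\{1,|\xi|\}$. Hence Assumption 3.2 holds with $\mathcal R_a=\mathcal B_1$ and $a=M=\lambda=1$, and we may take $M_1=M_2=1$. With $\delta=1/16$, solutions of (5) satisfy $\frac d{dt}|\psi|\le\frac12-\min\{1,|\psi|\}$, which gives Assumption 3.3.

Choose $\nu_0=\nu_2=\nu_3=1$ and $\nu_1=\omega$. By Bernoulli's inequality, the left side of (6) is at most $64/\omega=\delta$. Thus all four assumptions hold.

Put $r=|x_k|$, $\sigma=1/\max\{1,r\}$ and $\theta=\omega h(r)=\ln(1+\frac1{r+1})$. Integrating (3) gives

$$x_{k+1}=e^{i\theta}\Big[1+\frac{(1-e^{-i\theta})(7+i\sigma)}{\omega}\Big]x_k .$$

The real part of the bracket is

$$q(r)=1+\frac{\sin\theta}{\omega}\Big(7\tan\frac\theta2-\sigma\Big).$$

Since $\frac1{r+2}\le\theta\le\ln2$ and $r+2\le3/\sigma$, we have $7\tan(\theta/2)\ge7\sigma/6$. So $|x_{k+1}|\ge q(|x_k|)|x_k|$, where $q$ is continuous and greater than 1 on $[0,\infty)$.

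If $x_0\ne0$, the sequence $|x_k|$ increases and cannot have a finite limit. Moreover $t_k\to\infty$, because $|x_{k+1}|\le(1+8(t_{k+1}-t_k))|x_k|$. Every nonzero solution therefore diverges and its inter-sampling times tend to zero. Both conclusions of [1, Theorem 5.1] fail.

The cause is [1, Lemma 5.1], which bounds $\|x(t)-x_k\|$ by $(M_1\|x_k\|+M_2\bar w)(e^{L(t-t_k)}-1)$. At $x_k=1$ this bound has initial slope 16, whereas $|\dot x|>1031$.

## 5 Robust self-triggered sampling

We first bound the sampling error, then the state, and then combine the two bounds. The proofs are in the Appendix.

### 5.1 Local analysis

Let $d:=\sup_{\eta,w}\|f(\eta,0,\kappa(0),w)\|$. By Assumption 3.2 the origin is an equilibrium when $w=0$, so $d\le L_w\bar w$.

**Lemma 5.1.** *Under Assumptions 3.1 and 3.2, every solution of (3)–(4) satisfies, on each sampling interval and for as long as it exists,*

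$$\|x(t)-x_k\|\le E:=\sup_{r\ge0}\,(Kr+d)\,\frac{e^{\ell h(r)}-1}{\ell}<\infty. \tag{8}$$

Let $\tau$ be the time after which the exponential estimate halves the norm, and let $C$ be the following constant:

$$\tau:=\frac{\ln(2M)}{\lambda},\qquad C:=(LE+L_w\bar w)\,\frac{e^{K\tau}-1}{K}>0.$$

**Proposition 5.1.** *Under Assumptions 3.1 and 3.2, every solution of (3)–(4) that stays in $\mathcal R_a$ on $[t_0,t]$ satisfies*

$$\|x(t)\|\le 2^{-\lfloor (t-t_0)/\tau\rfloor}M\|x_0\|+2C. \tag{9}$$

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, let $\nu_0,\dots,\nu_3$ be any positive constants, and let $x$ solve (3)–(4) with $\|x_0\|\le a$. Set*

$$b:=3C,\qquad T:=\tau\lceil\log_2(1+Ma/C)\rceil,\qquad h_{\min}:=h(Ma+3C)>0.$$

1. *As long as $x$ stays in $\mathcal R_a$, we have $t_{k+1}-t_k>h_{\min}$, and $\|x(t)\|\le b$ for $t\ge t_0+T$.*
2. *If Assumption 3.3 holds and $E\le\delta$, then $x$ exists and stays in $\mathcal R_a$ for all $t\ge t_0$. Hence the sampled loop is UUB, and $t_{k+1}-t_k>h_{\min}$ for all $k$.*
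3. *If Assumption 3.4 holds and $L\ge\max\{2,\ell\}$, then $E\le\delta$.*

Part 1 is the theorem of [1] in the first reading of the Introduction. Parts 2 and 3 give it in the second reading, with the added condition $L\ge\max\{2,\ell\}$.

**Remark 5.1.** The added condition can always be met. Any $L'\ge L$ is again a Lipschitz constant, replacing $(L,\delta)$ by $(L',\delta L/L')$ leaves (5) unchanged, and (6) holds for small $\nu_0$.

Section 4 shows that $L\ge2$ alone is not enough. Nor is $L\ge\ell$ alone. Take $\dot x=u$ and $\kappa(x)=-x/40$ on $\mathcal D=\mathcal R_a=(-1,1)$, with

$$\ell=L=\nu_1=\tfrac1{40},\qquad \nu_0=40,\qquad \nu_2=\nu_3=\delta=M_1=M_2=\bar w=1.$$

All four assumptions hold for any $a<1$. However,

$$x_{k+1}=\Big[1-\ln\Big(1+\frac{40}{|x_k|+1}\Big)\Big]x_k$$

and $\ln21>3$, so every nonzero solution leaves $\mathcal D$.

**Remark 5.2.** If $\mathcal R_a$ is bounded, the conclusion of parts 2 and 3 needs no decay estimate. The proof of part 3 bounds $d$, which is all that Lemma 5.1 needs from Assumption 3.2. Boundedness of $\mathcal R_a$ then supplies the ultimate bound and the minimum inter-sampling time used in part 2.

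If $\mathcal R_a$ is unbounded, attraction together with local exponential stability does not suffice. In (7) the region of attraction is all of $\mathbb C$. With that choice of $\mathcal R_a$, Assumptions 3.3 and 3.4 hold even for $L=\ell=\delta=1024$, yet the sampled solutions diverge.

### 5.2 Global analysis

When the hypotheses are global there is no region to leave, and no tuning is needed. This confirms an informal observation in [1, Section 5.3].

**Corollary 5.1.** *Let Assumptions 3.1 and 3.2 hold with $\mathcal D=\mathcal R_a=\mathbb R^n$. Then (3)–(4) is GUUB for all positive $\nu_0,\dots,\nu_3$, and $t_{k+1}-t_k>h(M\|x_0\|+3C)$ for all $k$.*

## 6 Motivating example revisited

Part 2 of Theorem 5.1 gives a tuning rule, $E\le\delta$, that needs no condition on $L$. For $\nu_1=\ell$ it is explicit, since

$$E=\frac{\nu_0}{\ell}\max\Big\{\frac K{\nu_2},\frac d{\nu_3}\Big\}.$$

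In (7) we have $K=1032$ and $d=0$. The parameters of Section 4 give $E=1032/1024$, more than sixteen times $\delta$. Changing only $\nu_0$, to $1/17$, gives $E<1/16=\delta$. Solutions starting in the unit disc then stay there, and the inter-sampling times are at least $h(1)=\ln(35/34)/1024$.

The constant $C$ is very conservative here, because it grows exponentially with $K\tau$. When a Lyapunov function is available, combining it with (8) can give a much better ultimate bound.

## 7 Conclusions

For Lipschitz systems, the sampler of [1] gives ultimate boundedness within a region of uniform exponential stability for one reason: its sampling error is bounded independently of the state. The tuning rule serves only to keep the state in that region. Under the confinement hypothesis it does so when $L\ge\max\{2,\ell\}$, and it may fail otherwise.

## Appendix

**Proof of Lemma 5.1.** Put $r=\|x_k\|$. On $[t_k,t_{k+1})$, Assumption 3.1 gives

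$$\|\dot x\|\le\ell\|x-x_k\|+\|f(\eta,x_k,\kappa(x_k),w)\|\le\ell\|x-x_k\|+Kr+d.$$

Applying (1) to $z=x-x_k$ yields $\|x(t)-x_k\|\le E$. Since $e^y-1\le ye^y$ and $\ln(1+y)\le y$,

$$E\le e^{\ell h(0)}\,\frac{\nu_0}{\nu_1}\,\sup_{r\ge0}\frac{Kr+d}{\nu_2r+\nu_3}<\infty.\qquad\square$$

**Proof of Proposition 5.1.** Let $s\in[t_0,t]$, and let $\xi$ solve (2) with the same $\eta$, with $w=0$ and with $\xi(s)=x(s)\in\mathcal R_a$. Assumption 3.1 and Lemma 5.1 give

$$\|\dot x-\dot\xi\|\le\ell\|x-\xi\|+L\|x_k-\xi\|+L_w\bar w\le K\|x-\xi\|+LE+L_w\bar w.$$

By (1), $\|x-\xi\|\le C$ for a time $\tau$ after $s$. Hence, by Assumption 3.2,

$$\|x(s+\rho)\|\le Me^{-\lambda\rho}\|x(s)\|+C\qquad(0\le\rho\le\tau,\ s+\rho\le t). \tag{10}$$

Write $t=t_0+\rho+j\tau$ with $j$ an integer and $0\le\rho<\tau$. Apply (10) once with this $\rho$, and then $j$ times with $\tau$, for which $Me^{-\lambda\tau}=\frac12$. This gives

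$$\|x(t)\|\le2^{-j}M\|x_0\|+C\big(1+\tfrac12+\dots+2^{-j}\big)\le2^{-j}M\|x_0\|+2C.\qquad\square$$

**Proof of Theorem 5.1.** *Part 1.* By (9), $\|x(t)\|\le3C$ for $t\ge t_0+T$. Also $\|x_k\|<Ma+3C$, and $h$ is strictly decreasing, so $t_{k+1}-t_k>h_{\min}$.

*Part 2.* Let $[t_0,t^*)$ be the maximal interval on which (3)–(4) defines $x$. On it, define $g$ by

$$Lg(t):=f(\eta,x,\kappa(x_k),w)-f(\eta,x,\kappa(x),w),$$

and put $g=0$ afterwards. By Lemma 5.1, $\|g\|\le E\le\delta$. The solution $\psi$ of (5) with $\psi(t_0)=x_0$ therefore stays in $\mathcal R_a$ for all time. By uniqueness, $x=\psi$ on $[t_0,t^*)$.

Suppose $t^*<\infty$. By part 1, only finitely many samples precede $t^*$. Since $x(t)\to\psi(t^*)\in\mathcal D$ as $t\to t^*$, the solution can be continued, a contradiction. So $t^*=\infty$, and part 1 applies at all times.

*Part 3.* Fix constant $\eta$ and $w$, write $F(y)=f(\eta,y,\kappa(y),w)$, and let $\dot\xi=F(\xi)$ with $\xi(0)=0$. Then $\|\xi\|\le M_2\bar w$, so

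$$t\|F(0)\|=\Big\|\xi(t)-\int_0^t\big(F(\xi)-F(0)\big)\Big\|\le(1+Kt)M_2\bar w.$$

Dividing by $t$ and letting $t\to\infty$ gives $d\le KM_2\bar w$.

The function $c\mapsto(e^{ch}-1)/c$ is increasing, $\ell\le L$, and $K\le2L\le L^2$. Hence, for every $r\ge0$,

$$(Kr+d)\frac{e^{\ell h(r)}-1}{\ell}\le L^2(M_1r+M_2\bar w)\frac{e^{Lh(r)}-1}{L}\le\delta,$$

where the last inequality is (6). $\square$

**Proof of Corollary 5.1.** The right side of (5) is globally Lipschitz in $\psi$ and bounded at $\psi=0$, so its solutions exist for all time. Assumption 3.3 thus holds with $\delta=E$ and any $a$. Apply part 2 of Theorem 5.1, and note that $b=3C$ does not depend on $a$. The bound on the inter-sampling times follows from (9). $\square$

## References

[1] U. Tiberi and K. H. Johansson, "On the robustness of self-triggered sampling of nonlinear control systems," arXiv:1510.00564, 2015.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. 41st IEEE Conference on Decision and Control*, 2002, pp. 2011–2016.

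[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Transactions on Automatic Control*, vol. 52, pp. 1680–1685, 2007.

[4] X. Wang and M. Lemmon, "Self-triggered feedback control systems with finite-gain $\mathcal L_2$ stability," *IEEE Transactions on Automatic Control*, vol. 54, pp. 452–467, 2009.

[5] U. Tiberi and K. H. Johansson, "A simple self-triggered sampler for perturbed nonlinear systems," *Nonlinear Analysis: Hybrid Systems*, vol. 10, pp. 126–140, 2013.

[6] M. D. Di Benedetto, S. Di Gennaro, and A. D'Innocenzo, "Digital self-triggered robust control of nonlinear systems," *International Journal of Control*, vol. 86, pp. 1664–1672, 2013.

[7] G. Delimpaltadakis and M. Mazo Jr., "Region-based self-triggered control for perturbed and uncertain nonlinear systems," arXiv:2005.00473, 2020.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

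[9] D. Aeyels and J. Peuteman, "A new asymptotic stability criterion for nonlinear time-variant differential equations," *IEEE Transactions on Automatic Control*, vol. 43, pp. 968–971, 1998.

[10] F. Mazenc and M. Malisoff, "Trajectory based approach for the stability analysis of nonlinear systems with time delays," *IEEE Transactions on Automatic Control*, vol. 60, pp. 1716–1721, 2015.

[11] D. Nešić, A. R. Teel, and P. V. Kokotović, "Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations," *Systems & Control Letters*, vol. 38, pp. 259–270, 1999.

[12] A. J. Vallarella and H. Haimovich, "On the stability of nonlinear sampled-data systems and their continuous-time limits," arXiv:2202.10549, 2022.
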